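# A Single Passive-Aggressive Multilabel Algorithm for All Metric Losses under a Known Quadratic Prior

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study online multilabel classification with linear predictors whose Gram matrix obeys a known semidefinite bound of order $m$. We give a passive-aggressive algorithm that is not told the loss. Its cumulative squared updates obey the same bound up to a factor $O(\log^2 m)$, and in the worst case no online rule that restores the margins does better.

On separable data of unrestricted dimension, the algorithm is within $O(\log^2 m)$ of the minimax loss for every pseudometric on label sets at once. This requires linearly independent label vectors and a margin below a threshold that does not depend on the loss. At every margin, a similar guarantee holds for all subadditive losses, against a benchmark with missing annotations and an $O(\sqrt{\log m})$ times larger radius. For some priors and margins, every learner loses a factor $(\log m)^{1-o(1)}$.

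## CONTENTS

I. Problem setting and main results
II. Derivation of PAML-U update
III. Detailed proof for the upper bounds
IV. Detailed proof for the lower bounds
V. Parameter settings

## I. PROBLEM SETTING AND MAIN RESULTS

Zhai and Wang [1] analyze passive-aggressive multilabel (PAML) algorithms, which couple $L$ label predictors through a learned threshold. Their theorems control two hinge losses and the number of wrong label sets. In practice, multilabel classifiers are judged by many measures, often on selected groups of labels. Coupling the labels can help on one measure and hurt on another. We ask whether one run of one algorithm can be nearly optimal for all of them.

### A. Setting

In round $t$ the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. Label $i\le L$ has a fixed vector $a_i\in\mathbb R^n$, the $i$-th row of a matrix $A$. A classifier $W_t\in\mathbb R^{d\times n}$ predicts $\hat y_{t,i}=1$ if $a_i^\top W_t^\top x_t>0$, and $\hat y_{t,i}=-1$ otherwise. The model of [1] has $n=L+1$ and $a_i=e_i-e_{L+1}$.

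The learner then sees $y_t\in\{-1,0,1\}^L$, where $0$ means that a label is not annotated. The sequences in [1] are *fully annotated*: they contain no zeros. Let $D_t$ be the set of wrongly predicted annotated labels, and let $\tilde y_t$ be $\hat y_t$ with these labels corrected.

A *loss* is a function $\ell\ge0$ on pairs from $\{\pm1\}^L$ with $\ell(y,y)=0$. Round $t$ costs $\ell_t=\ell(\tilde y_t,\hat y_t)$. The Hamming, subset 0/1 and Jaccard losses are pseudometrics, as are their restrictions to any group of labels. The $F_1$ loss is within a factor 2 of the Jaccard loss.

Knowledge about the predictors is described by a *quadratic prior*

$$\Phi(G)=\sum_kP_k^\top GP_k,\qquad P_k\in\mathbb R^{n\times m},\qquad \sum_kP_kP_k^\top\succ0 .$$

Table I in Section V lists examples, including the Frobenius norm of [1], label graphs and correlation matrices. The map $\Phi$ preserves the semidefinite order. For a matrix $W$ with $n$ columns and an $m\times m$ matrix $H\succeq0$, put

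$$\|W\|_\Phi^2=\|\Phi(W^\top W)\|,\qquad \|W\|_H^2=\operatorname{tr}\big(H\,\Phi(W^\top W)\big),$$

where $\|\cdot\|$ is the operator norm. In these expressions a vector of $\mathbb R^n$ is treated as a single row. The quantity $\|W\|_\Phi$ is the operator norm of the stacked matrices $WP_k$, so it is a norm. For $H\succ0$, $\|\cdot\|_H$ is a Euclidean norm.

A sequence is *separable with radius $B$* if some $U$ with $\|U\|_\Phi\le B$ satisfies $y_{t,i}a_i^\top U^\top x_t\ge1$ for all annotated labels. Thus $1/B$ is the margin.

Let $\mathrm{OPT}_\ell(B)$ be the minimax expected cumulative loss over fully annotated sequences that are separable with radius $B$, in any dimension $d$. The competing learners may be randomized, have unlimited time, and know $\ell$. Let $\mathrm{OPT}^+_\ell(B)$ be the same quantity when annotations may be missing.

Call $(v,y,y')\in\mathbb R^n\times\{\pm1\}^L\times\{\pm1\}^L$ a *move* if $y_ia_i^\top v\ge1$ whenever $y_i\ne y_i'$. Define

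$$\Lambda(\ell)=\min\big\{\operatorname{tr}H:\ H\succeq0,\ \ \|v\|_H^2\ge\ell(y,y')\text{ for every move}\big\}. \tag{1}$$

A large multiple of $I$ is feasible, so the minimum exists. Throughout,

$$\lambda=2+\ln(2m).$$

### B. Main results

Our algorithm, PAML-U, receives $A$ and $\Phi$ but no loss. On a sequence that is separable with a given radius $B$, one run satisfies

$$\sum_t\ell_t\le4\lambda^2B^2\Lambda(\ell)\qquad\text{for every loss }\ell \tag{2}$$

(Theorem 2). This bound is nearly the best possible for each loss separately.

- Suppose that $A$ has rank $L$, as in [1], and that $B$ exceeds an explicit threshold depending only on $A$ and $\Phi$. Then $B^2\Lambda(\ell)/16\le\mathrm{OPT}_\ell(B)\le B^2\Lambda(\ell)$ for every pseudometric $\ell$ (Theorem 3).
- For every $A$ and $B$, and every loss that is a subadditive function of $D_t$, the cumulative loss is at most $2\lceil\lambda\rceil\,\mathrm{OPT}^+_\ell(4\sqrt\lambda B)$ (Theorem 4).
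- No learner can replace $4\lambda^2$ in (2) by less than $(\log m)^{1-o(1)}$ for all priors (Theorem 5).
- With missing annotations, binary relevance and every passive-aggressive algorithm with a fixed metric can lose a factor $\Omega(m)$ (Theorem 6).

Theorems 1 and 2 also cover nonseparable data. Theorem 7 removes the need to know $B$.

### C. Earlier work

The passive-aggressive analysis of Crammer et al. [2], which [1] extends, bounds the sum of squared updates in one Euclidean norm. Dekel, Long and Singer [3] treat losses defined by a norm across tasks, with an update that depends on that norm. Cavallanti, Cesa-Bianchi and Gentile [4] encode task relations in a fixed interaction matrix. These are the closest results to ours. Matrix methods with side information [5] bound the total number of mistakes, and recent methods for generalized multilabel metrics [6] optimize a metric chosen in advance.

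Different multilabel losses can have different Bayes predictors [7]. Wu and Zhu [8] transfer generalization bounds between the Hamming and subset losses, at a cost that grows polynomially with $L$. Multiclass omniprediction [9] serves many losses, but it postprocesses the prediction separately for each, and its horizon is exponential in the number of classes. We know of no earlier algorithm with a guarantee of the form (2).

Several of our ingredients have precedents. The recursion (5) and its trace estimate come from full-matrix AdaGrad [10] and Shampoo [11]. Increasing weights multiplicatively under a bounded total is familiar from online set cover [12]. The resolvent argument in Lemma 2 is related to the proof of the matrix Carleson embedding theorem [13]. The Hilbert matrix in Theorem 5 is a standard example for matrix martingales [14]. Our contribution is the semidefinite bound of Theorem 1 and the simultaneous optimality that follows from it.

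## II. DERIVATION OF PAML-U UPDATE

If $\ell$ were known, we could project onto the margin constraints in the norm $\|\cdot\|_H$ given by (1). Since it is unknown, the total squared movement must be small for every $H$. We therefore make each direction more expensive whenever the classifier moves in it.

Fix a radius $B>0$ and a slack parameter $\eta\ge0$. For separable data we always take $\eta=0$. Start from $W_1=0$ and $H_1=I_m$. After seeing $y_t$, solve

$$\begin{aligned}(W_{t+1},\xi_t)=\arg\min_{W,\ \xi\in\mathbb R^n}\ \ &\|W-W_t\|_{H_t}^2+\|\xi\|_{H_t}^2\\ \text{s.t.}\ \ &y_{t,i}\,a_i^\top(W^\top x_t+\eta\xi)\ge1\quad\text{whenever }y_{t,i}\ne0,\\ &\Phi(W^\top W+\xi\xi^\top)\preceq B^2I .\end{aligned} \tag{3}$$

Record the movement and its cost,

$$\Delta_t=W_{t+1}-W_t,\qquad X_t=\Phi(\Delta_t^\top\Delta_t+\xi_t\xi_t^\top),\qquad \rho_t=\operatorname{tr}(H_tX_t), \tag{4}$$

and update the metric by

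$$H_{t+1}=\Big(H_t^2+\frac1{4B^2}H_tX_tH_t\Big)^{1/2}. \tag{5}$$

Each round requires one semidefinite program of polynomial size and one matrix square root. We assume that both are computed exactly. If $W_t$ already meets the margin constraints, nothing changes. When the last constraint of (3) is inactive, the KKT conditions give the rank-one step

$$W_{t+1}=W_t+x_t\Big(\sum_i\tau_iy_{t,i}a_i\Big)^{\!\top}\Big(\sum_kP_kH_tP_k^\top\Big)^{-1},\qquad\tau_i\ge0 .$$

**Lemma 1.** *As long as (3) is feasible,*

$$0\preceq X_t\preceq4B^2I,\qquad H_{t+1}\succeq H_t,\qquad \operatorname{tr}H_{t+1}-\operatorname{tr}H_t\le\frac{\rho_t}{8B^2}.$$

*Proof.* We check the three claims in order.

1) The stacked matrices $(W_{t+1};\xi_t^\top)$ and $(W_t;0)$ both have $\Phi$-norm at most $B$. Their difference has squared $\Phi$-norm $\|X_t\|$.

2) We have $H_{t+1}^2\succeq H_t^2$, and the square root is operator monotone.

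3) Expanding $\|H_t^{1/2}-H_t^{-1/2}H_{t+1}\|_F^2\ge0$ gives

$$2\operatorname{tr}H_{t+1}\le\operatorname{tr}H_t+\operatorname{tr}(H_t^{-1}H_{t+1}^2)=2\operatorname{tr}H_t+\frac{\rho_t}{4B^2}.\qquad\square$$

## III. DETAILED PROOF FOR THE UPPER BOUNDS

The first step shows that a bounded metric forces bounded movement in every direction. The matrices involved need not commute.

**Lemma 2.** *Suppose that $H_1=I$, $H_t\succ0$ and $H_{t+1}^2=H_t(I+Z_t)H_t$ with $0\preceq Z_t\preceq I$. If $H_{T+1}\preceq hI$, then*

$$\sum_{t=1}^TZ_t\preceq(2+\ln h)^2I .$$

*Proof.* Put $N_t=H_tZ_tH_t$. For $z>0$, put $R_t=R_t(z)=(H_t^2+z^2I)^{-1}$. Since $N_t\preceq H_t^2$, the matrix $E=R_t^{1/2}N_tR_t^{1/2}$ satisfies $0\preceq E\preceq I$. Hence

$$R_t-R_{t+1}=R_t^{1/2}\big(I-(I+E)^{-1}\big)R_t^{1/2}\succeq\tfrac12R_tN_tR_t .$$

Telescoping yields

$$\sum_tR_tN_tR_t\preceq2\Big(\frac1{1+z^2}-\frac1{h^2+z^2}\Big)I\preceq2\min\Big\{1,\frac1{z^2},\frac{h^2}{z^4}\Big\}I .$$

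Let $w$ be a unit vector. We have $w^\top Z_tw=\|N_t^{1/2}H_t^{-1}w\|^2$ and $H_t^{-1}=\frac2\pi\int_0^\infty R_t(z)\,dz$. By Minkowski's integral inequality,

$$\begin{aligned}\Big(\sum_tw^\top Z_tw\Big)^{1/2}&\le\frac2\pi\int_0^\infty\Big(\sum_t\|N_t^{1/2}R_t(z)w\|^2\Big)^{1/2}dz\\&\le\frac{2\sqrt2}\pi\int_0^\infty\min\Big\{1,\frac1z,\frac h{z^2}\Big\}dz=\frac{2\sqrt2}\pi(2+\ln h).\end{aligned}$$

Since $2\sqrt2<\pi$, the claim follows. $\square$

**Theorem 1.** *Suppose that $U\in\mathbb R^{d\times n}$ and $\xi_1^*,\dots,\xi_T^*\in\mathbb R^n$ satisfy*

$$y_{t,i}\,a_i^\top(U^\top x_t+\eta\xi_t^*)\ge1\ \text{ whenever }y_{t,i}\ne0,\qquad \Phi\Big(U^\top U+\sum_t\xi_t^*\xi_t^{*\top}\Big)\preceq B^2I. \tag{6}$$

*Then (3) is feasible in every round, $\operatorname{tr}H_{T+1}\le5m/4$, and*

$$\sum_{t=1}^TX_t\preceq4\lambda^2B^2I .$$

*Proof.* The pair $(U,\xi_t^*)$ is feasible in round $t$. Define

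$$G_t=\Phi\Big((W_t-U)^\top(W_t-U)+\sum_{s\ge t}\xi_s^*\xi_s^{*\top}\Big).$$

Then $G_1\preceq B^2I$. The triangle inequality for $\|\cdot\|_\Phi$ gives $0\preceq G_t\preceq4B^2I$ for all $t$. We follow the potential $\operatorname{tr}(H_tG_t)$ through the two halves of a round.

1) Problem (3) is a Euclidean projection of $(W_t,0)$ onto a closed convex set containing $(U,\xi_t^*)$. Therefore

$$\|W_{t+1}-U\|_{H_t}^2+\|\xi_t-\xi_t^*\|_{H_t}^2+\rho_t\le\|W_t-U\|_{H_t}^2+\|\xi_t^*\|_{H_t}^2 ,$$

which implies $\operatorname{tr}(H_tG_{t+1})\le\operatorname{tr}(H_tG_t)-\rho_t$.

2) By Lemma 1, changing the metric increases the potential by

$$\operatorname{tr}\big((H_{t+1}-H_t)G_{t+1}\big)\le4B^2\operatorname{tr}(H_{t+1}-H_t)\le\rho_t/2 .$$

The potential is nonnegative, starts at no more than $mB^2$, and falls by at least $\rho_t/2$ in round $t$. Thus $\sum_t\rho_t\le2mB^2$. Lemma 1 now gives $\operatorname{tr}H_{T+1}\le m+m/4$. To finish, apply Lemma 2 with $Z_t=X_t/(4B^2)$ and $h=2m$. $\square$

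**Theorem 2.** *Under condition (6), PAML-U satisfies, for all losses $\ell$ simultaneously,*

$$\sum_{t=1}^T\ell_t\le4(1+\eta^2)\lambda^2B^2\Lambda(\ell).$$

*Proof.* Let $v_t=\Delta_t^\top x_t+\eta\xi_t$. For $i\in D_t$ we have $y_{t,i}a_i^\top W_t^\top x_t\le0$. The constraints of (3) then give $y_{t,i}a_i^\top v_t\ge1$, so $(v_t,\tilde y_t,\hat y_t)$ is a move.

By the Cauchy–Schwarz inequality, $v_tv_t^\top\preceq(1+\eta^2)(\Delta_t^\top\Delta_t+\xi_t\xi_t^\top)$. Hence

$$\Phi(v_tv_t^\top)\preceq(1+\eta^2)X_t . \tag{7}$$

For any $\ell$, take a minimizer $H$ in (1). Theorem 1 gives

$$\sum_t\ell_t\le\sum_t\|v_t\|_H^2\le(1+\eta^2)\operatorname{tr}\Big(H\sum_tX_t\Big)\le4(1+\eta^2)\lambda^2B^2\operatorname{tr}H.\qquad\square$$

For example, let the labels have embeddings $a_i\in\mathbb R^m$ with $\|a_i\|\le1$. Let $\Phi$ be the identity map, and let the data be separable with radius $B$. Consider a group $S$ of labels whose embeddings span $r$ dimensions. The projection onto that span is feasible in (1) for the subset 0/1 loss on $S$.

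So at most $4\lambda^2rB^2$ rounds contain an error in $S$, and this holds for all $2^L$ groups at once. The classical analysis [2] gives $mB^2$ for a joint Euclidean learner. It gives $|S|B^2$ for binary relevance, which learns each label separately.

## IV. DETAILED PROOF FOR THE LOWER BOUNDS

We first record two properties of $\Lambda$. The first is the argument of [2], applied in the metric selected by (1).

**Lemma 3.** *For every loss, $\mathrm{OPT}_\ell(B)\le\mathrm{OPT}^+_\ell(B)\le B^2\Lambda(\ell)$. Moreover,*

$$\Lambda(\ell)=\sup\Big\{\sum_jp_j\,\ell(y_j,y_j'):\ p_j\ge0,\ \ \sum_jp_j\Phi(v_jv_j^\top)\preceq I\Big\}, \tag{8}$$

*where the supremum runs over finite families of moves $(v_j,y_j,y_j')$.*

*Proof.* Let $H$ minimize (1), and put $H'=H+\varepsilon I$ with $\varepsilon>0$. Starting from $0$, project onto the margin constraints of each round in the fixed norm $\|\cdot\|_{H'}$. As in Theorem 2, $\ell_t\le\|\Delta_t\|_{H'}^2$. The projection inequality telescopes to

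$$\sum_t\|\Delta_t\|_{H'}^2\le\|U\|_{H'}^2\le B^2\big(\Lambda(\ell)+\varepsilon m\big).$$

Letting $\varepsilon\to0$ proves the first claim.

If no move has positive loss, both sides of (8) vanish. Otherwise let $\mathcal T$ be the convex hull of the matrices $\Phi(vv^\top)/\ell(y,y')$ over moves of positive loss. The set $\{H\succeq0:\operatorname{tr}H=1\}$ is compact and convex, so the minimax theorem gives

$$\frac1{\Lambda(\ell)}=\max_{H\succeq0,\ \operatorname{tr}H=1}\ \inf_{X\in\mathcal T}\operatorname{tr}(HX)=\inf_{X\in\mathcal T}\|X\| .$$

Rescaling the weights yields (8). $\square$

If $A$ has rank $L$, choose a matrix $A^+$ with $AA^+=I$ and define

$$\alpha=\max_{\|v\|_\Phi\le1}\|Av\|_\infty,\qquad\beta=\max_{\|s\|_\infty\le1}\|A^+s\|_\Phi,\qquad B_0=7m^{3/2}\alpha\beta^2 .$$

Note that $\alpha\beta\ge1$.

**Theorem 3.** *Suppose that $A$ has rank $L$ and $B\ge B_0$. For every pseudometric $\ell$,*

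$$\tfrac1{16}B^2\Lambda(\ell)\le\mathrm{OPT}_\ell(B)\le B^2\Lambda(\ell).$$

*Consequently, on every sequence separable with radius $B$, PAML-U satisfies $\sum_t\ell_t\le64\lambda^2\,\mathrm{OPT}_\ell(B)$ for all pseudometrics simultaneously.*

*Proof.* By Lemma 3 and Theorem 2, only the lower bound remains. Take any family that is feasible in (8). We turn it into a fully annotated sequence in four steps.

1) *Shorten the moves.* Taking traces gives $\sum_jp_j\|v_j\|_\Phi^2\le m$. So the moves with $\|v_j\|_\Phi>\sqrt m\beta$ have total weight at most $\beta^{-2}$. In each of them, replace $v_j$ by $A^+y_j$. The triple remains a move, and its vector has norm at most $\beta$. We now have

$$\sum_jp_j\Phi(v_jv_j^\top)\preceq2I,\qquad\|v_j\|_\Phi\le\sqrt m\beta\quad\text{for all }j .$$

2) *Reduce their number.* The pairs $(\Phi(v_jv_j^\top),\ell(y_j,y_j'))$ lie in a space of dimension $m(m+1)/2+1\le2m^2$. By Carathéodory's theorem for cones, we can keep at most $2m^2$ moves and reweight them without changing either weighted sum.

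3) *Fix the remaining labels.* Put $\mu_j=\sqrt m\alpha\beta A^+(y_j+y_j')$, so that $\|\mu_j\|_\Phi\le2\sqrt m\alpha\beta^2$. There are two kinds of labels.

   a) If $y_{j,i}\ne y'_{j,i}$, then $a_i^\top\mu_j=0$ and $y_{j,i}a_i^\top v_j\ge1$.

   b) If $y_{j,i}=y'_{j,i}$, then $y_{j,i}a_i^\top\mu_j=2\sqrt m\alpha\beta$ and $|a_i^\top v_j|\le\sqrt m\alpha\beta$.

   Hence $A(\mu_j+v_j)$ has signs $y_j$ and $A(\mu_j-v_j)$ has signs $y_j'$, both with margin at least 1.

4) *Build the sequence.* Take mutually orthonormal vectors $g_j$ and $g_{j,r}$, for $1\le r\le\lceil p_jB^2/8\rceil$, and independent uniform signs $\epsilon_{j,r}$. Present each instance $(g_j+g_{j,r})/\sqrt2$ once, and label it by

$$U=\sqrt2\sum_j\Big(g_j\mu_j^\top+\sum_r\epsilon_{j,r}\,g_{j,r}v_j^\top\Big).$$

For every choice of signs,

$$\|U\|_\Phi^2\le\frac{B^2}2+4m^2\big(m\beta^2+4m\alpha^2\beta^4\big)\le\frac{B^2}2+20m^3\alpha^2\beta^4\le B^2 .$$

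In round $(j,r)$, the label vector is $y_j$ or $y_j'$ with equal probability, independently of the past. By the triangle inequality, any prediction has expected loss at least $\ell(y_j,y_j')/2$. The expected total is thus at least $\frac{B^2}{16}\sum_jp_j\ell(y_j,y_j')$. Taking the supremum in (8) completes the proof. $\square$

The next result needs neither the rank condition nor the threshold $B_0$. It turns the algorithm's own errors into a hard sequence for every learner.

**Theorem 4.** *Run PAML-U on a sequence separable with radius $B>0$. Let $\ell(y,y')=f(\{i:y_i\ne y_i'\})$, where $f\ge0$, $f(\varnothing)=0$ and $f(D\cup D')\le f(D)+f(D')$. For all such losses simultaneously,*

$$\sum_t\ell_t\le2\lceil\lambda\rceil\,\mathrm{OPT}^+_\ell\big(4\sqrt\lambda\,B\big).$$

*Proof.* Take $v_t$ from the proof of Theorem 2, and put $V_t=\Phi(v_tv_t^\top)/(4B^2)$. By (7), Lemma 1 and Theorem 1, we have $0\preceq V_t\preceq I$ and $\sum_tV_t\preceq\lambda^2I$.

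We use the matrix Chernoff bound [15]. Consider a sum of independent $m\times m$ matrices lying between $0$ and $I$, whose expectation has norm at most $\mu$. For $s\ge e\mu$, the norm of the sum reaches $s$ with probability at most $m(e\mu/s)^s$.

Assign the rounds independently and uniformly to $\lceil\lambda\rceil$ groups. Apply the bound to each group with $\mu=\lambda$ and $s=4\lambda$. The probability that some group reaches $s$ is at most

$$\lceil\lambda\rceil\,m\,(e/4)^{4\lambda}\le2e^{\lambda/2}\cdot e^{\lambda-2}\cdot e^{-3\lambda/2}<1 .$$

So there is a partition in which every group $J$ satisfies $\sum_{t\in J}\Phi(v_tv_t^\top)\preceq16\lambda B^2I$.

Fix a group $J$. Present orthonormal instances $g_t$ for $t\in J$, and draw independent uniform signs $\epsilon_t$. On $g_t$, annotate only the labels $i\in D_t$, with values $\epsilon_ty_{t,i}$. The matrix $\sum_{t\in J}\epsilon_tg_tv_t^\top$ separates this sequence with radius $4\sqrt\lambda B$.

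For any prediction, the error sets under the two values of $\epsilon_t$ partition $D_t$. Its expected loss is therefore at least $f(D_t)/2$. It follows that $\sum_{t\in J}f(D_t)\le2\,\mathrm{OPT}_\ell^+(4\sqrt\lambda B)$. Summing over the groups proves the claim. $\square$

We now show that the logarithmic factors cannot be removed.

**Theorem 5.**

1) *Let $m\ge4$ be even, let $\Phi$ be the identity map on $m\times m$ matrices, and let $B=1$. There are label vectors with the following property. For every deterministic online rule whose matrix $W_{t+1}$ has margin at least 1 on the annotated labels of round $t$, some partially annotated sequence separable with radius 1 forces*

$$\Big\|\sum_t\Delta_t^\top\Delta_t\Big\|\ge\frac{\ln^2(m/2)}{2\pi^2}.$$

2) *Let $k\ge1$, $q=2^k$ and $m=2^q$. There are label vectors, a prior of order $m$ and a radius $B$ with the following property. For every randomized learner, there are a pseudometric $\ell$ and a fully annotated sequence separable with radius $B$ such that*

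$$\mathbb E\sum_t\ell_t\ge\frac q2,\qquad\text{while}\qquad\mathrm{OPT}_\ell(B)\le B^2\Lambda(\ell)\le12(k+1)^3 .$$

*Proof.* 1) Put $s=\ln(m/2)/\pi$, and index the rounds by $m/2<t\le m$. The label vectors are all vectors $(\epsilon_1,\dots,\epsilon_{t-1},0,\dots,0)/s$ with such a $t$ and with $\epsilon_j=\pm1$.

Draw independent uniform $\epsilon,\delta\in\{\pm1\}^m$. Set $U_{tt}=0$ and $U_{tj}=\delta_t\epsilon_j/(\pi(t-j))$ for $j\ne t$. Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(t-j)$ has norm at most $\pi$. Hence $\|U\|\le1$.

In round $t$, present $e_t$ and annotate only the label $(\epsilon_1,\dots,\epsilon_{t-1},0,\dots,0)/s$, with value $\delta_t$. The margin of $U$ is $\frac1{\pi s}\sum_{j<t}\frac1{t-j}\ge1$.

The sign $\delta_t$ is independent of $(W_t,\epsilon)$. For $j\ge t$, the sign $\epsilon_j$ is independent of $(W_{t+1},\delta_t)$. Together with the margin requirement, this gives

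$$\mathbb E\big[\delta_t\,e_t^\top\Delta_t\epsilon\big]=\mathbb E\Big[\delta_t\sum_{j<t}\epsilon_j(W_{t+1})_{tj}\Big]\ge s .$$

Thus $\mathbb E\|\Delta_t\epsilon\|^2\ge s^2$. There are $m/2$ rounds and $\|\epsilon\|^2=m$, so $\mathbb E\|\sum_t\Delta_t^\top\Delta_t\|\ge s^2/2$.

2) The labels are the sign strings of length less than $q$, and $A=I$. The *path* of $\sigma\in\{\pm1\}^q$ consists of its $q$ proper prefixes. For $z\in\mathbb R^L$, write $z|_\sigma\in\mathbb R^q$ for the restriction to this path, ordered by length. Enumerate $\{\pm1\}^k$ as $c_1,\dots,c_q$.

a) *The prior.* Let $F_\sigma$ be the matrix with $q$ rows and the following columns:

- $\mathbf 1_I$ and its entrywise product with $\sigma$, for every dyadic interval $I\subseteq\{1,\dots,q\}$;
- the $k$ columns of the matrix with rows $c_j^\top$;
- the vector $\sqrt k\,\mathbf 1$.

This matrix has full row rank, and each row has squared norm $4k+2$. Define the quadratic forms

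$$\phi_\sigma(z)=\min\{\|\theta\|^2:F_\sigma\theta=z|_\sigma\},$$

and let $\Phi(zz^\top)$ be the diagonal matrix with entries $\phi_\sigma(z)$. Every label lies on a path, so this defines a quadratic prior of order $m$.

Let $\ell^\sigma$ be the subset 0/1 loss on the path of $\sigma$. Each label $i$ on that path satisfies $z_i^2\le(4k+2)\phi_\sigma(z)$. Hence $\Lambda(\ell^\sigma)\le4k+2$.

b) *The sequence.* Draw $\tau\in\{\pm1\}^q$ uniformly, and present $x_j=(1,c_j)/\sqrt{k+1}$ for $j=1,\dots,q$. For a label $i$ of length $j-1$, put $b_i=\tau_j$ if $i$ is a prefix of $\tau$, and $b_i=-1$ otherwise. Give it the predictor $\sqrt{k+1}\,(b_i-k,c_j)$, and let $U$ have these predictors as columns.

This label has score $b_i$ in round $j$ and score at most $-1$ in all other rounds. So the rounds before $j$ reveal nothing about $\tau_j$. In round $j$, any learner errs on the prefix of $\tau$ of length $j-1$ with probability $1/2$. For some $\tau$, its expected cumulative $\ell^\tau$-loss is at least $q/2$.

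c) *The radius.* If $\sigma=\tau$, then $b|_\sigma=\sigma$. Otherwise let $j$ be their first disagreement, so that

$$b|_\sigma=(\sigma_1,\dots,\sigma_{j-1},-\sigma_j,-1,\dots,-1).$$

The complement of $\{j\}$ is a disjoint union of $k$ dyadic intervals, each lying on one side of $j$. In both cases, therefore, $\phi_\sigma(b-k\mathbf 1)\le(k+1)+k$. Each of the other $k$ rows of $U/\sqrt{k+1}$ has $\phi_\sigma\le1$. We may thus take $B^2=(k+1)(3k+1)$, and then $B^2\Lambda(\ell^\tau)\le12(k+1)^3$. $\square$

Part 1) shows that the order $\log^2m$ in Theorem 1 is optimal. For the loss bound (2), the best factor lies between $(\log m)^{1-o(1)}$ and $O(\log^2m)$. We do not determine it.

The last result of this section shows why the metric has to change. It concerns the ordinary passive-aggressive algorithm, which starts at $0$ and projects onto the margin constraints in a fixed norm $\operatorname{tr}(WQW^\top)^{1/2}$ with $Q\succ0$.

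**Theorem 6.** *Let $n=m\ge2$, $\Phi(G)=\operatorname{diag}(G_{11},\dots,G_{mm})$ and $B=2$. Let the label vectors be all $e_i$ and all $e_i\pm e_j$ with $i\ne j$. Consider sequences separable with radius $B$ that have one annotated label per round.*

1) *For every $Q$, the ordinary algorithm can be forced to err $m$ times on a single label whose 0/1 loss has $B^2\Lambda\le4$.*

2) *Binary relevance with zero initial predictors can be forced to err in $m(m-1)/2$ rounds, although the subset 0/1 loss has $B^2\Lambda\le8m$.*

*Proof.* Take $d=1$ and $x_t=1$, so that a classifier is a vector $w\in\mathbb R^m$.

1) Put $K=Q^{-1}$, and choose $i$ maximizing $K_{ii}$. Alternate the following rounds, beginning and ending with a).

   a) Annotate $e_i$ as $+1$. If $w_i\le0$, the algorithm errs, and afterwards $w_i=1$.

   b) Choose an unused $j\ne i$ and a sign $s_j$ with $s_jw_j\ge0$. Annotate $e_i+s_je_j$ as $-1$. The hinge loss is at least 2, so $w_i$ decreases by at least

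$$2\,\frac{K_{ii}+s_jK_{ij}}{K_{ii}+2s_jK_{ij}+K_{jj}}\ge1 .$$

All $m$ rounds of type a) are therefore errors. The vector with $u_i=1$ and $u_j=-2s_j$ separates the sequence. The matrix $H=e_ie_i^\top$ is feasible in (1) for the 0/1 loss on the label $e_i$.

2) Annotate each label $e_i+e_j$ once, as $+1$. Each is predicted wrongly, and $u=\mathbf 1$ separates the sequence. The matrix $H=2I$ is feasible in (1) for the subset 0/1 loss. $\square$

## V. PARAMETER SETTINGS

The radius can be found online. Skip rounds that have no annotations, and start with $B=0$. Let $b_t$ be the least radius for which the constraints of (3) are feasible. If (3) is infeasible, or if (5) gives $\operatorname{tr}H_{t+1}>2m$, then *restart*: replace $B$ by $\max\{2B,b_t\}$, and set $W_{t+1}=0$ and $H_{t+1}=I$.

**Theorem 7.** *Suppose that (6) holds with an unknown radius $B_*$. With restarts, PAML-U satisfies, for all losses simultaneously,*

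$$\sum_t\ell_t\le24(1+\eta^2)\lambda^2B_*^2\Lambda(\ell).$$

*Proof.* By Theorem 1, applied to the rounds since the last restart, a restart can occur only while $B<B_*$. Also $b_t\le B_*$. The successive positive radii $B_1,B_2,\dots$ therefore at least double each time and never exceed $2B_*$. Hence $\sum_jB_j^2\le\frac{16}3B_*^2$. There are two kinds of rounds.

1) Consider the rounds played with radius $B_j$ that cause no restart. They keep the metric below $2mI$. By Lemmas 1 and 2, their matrices $X_t$ sum to at most $4\lambda^2B_j^2I$.

2) Consider the round that raises the radius to $B_j$. Define $X_t$ by (4), using in place of $(W_{t+1},\xi_t)$ a pair that is feasible at radius $b_t$. Since $\|W_t\|_\Phi\le B_j/2$ and $b_t\le B_j$, we have $X_t\preceq\frac94B_j^2I$.

In both cases the round has a move $(v_t,\tilde y_t,\hat y_t)$ satisfying (7). Since $\lambda^2>7$,

$$\sum_tX_t\preceq\frac{16}3\Big(4\lambda^2+\frac94\Big)B_*^2I\preceq24\lambda^2B_*^2I .$$

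The last step of the proof of Theorem 2 now applies. $\square$

If $\eta>0$ and $A$ has rank $L$, every finite sequence satisfies (6) for some radius. The parameter $\eta$ then trades the norm of the comparator against its margin violations, as the aggressiveness parameter does in PAML-II [1]. All violations enter through the single number $B_*$, so noise on one group of labels can raise the bound for other groups.

The remaining input is the prior, which the algorithm does not learn. Table I gives common choices. Apart from combinations, each has $m\le n^2$, so in the model of [1] the factor $\lambda^2$ is $O(\log^2L)$.

TABLE I

QUADRATIC PRIORS AND THEIR ORDERS

| Knowledge about $U=(u^{(1)},\dots,u^{(n)})$ | $\Phi(G)$ | $m$ |
|---|---|---|
| Frobenius norm at most $B$, as in [1] | $\operatorname{tr}G$ | $1$ |
| Interaction matrix $Q\succ0$, as in [4] | $\operatorname{tr}(QG)$ | $1$ |
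| Separate radii, $\lVert u^{(i)}\rVert\le r_iB$ | $\operatorname{diag}(G_{ii}/r_i^2)$ | $n$ |
| Separate radii, and $\lVert u^{(i)}-u^{(j)}\rVert\le r_{ij}B$ on the $N$ edges of a graph | previous row, with extra diagonal entries $(G_{ii}-2G_{ij}+G_{jj})/r_{ij}^2$ | $n+N$ |
| Correlation bound $U^\top U\preceq B^2\Sigma$, with $\Sigma\succ0$ | $\Sigma^{-1/2}G\Sigma^{-1/2}$ | $n$ |
| Several of these at once | direct sum | sum of the orders |
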